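\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{remark}
\newtheorem{rem}{Remark}
\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}

\title{Minimax Sparse Estimation with Interactions of All Orders,\\ without the Sparse Riesz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ye and Yang (2018) found the minimax prediction rate for sparse regression with two-way interactions under heredity constraints, assuming a two-sided sparse Riesz condition. We strengthen their theorem in three ways. (i) We allow interactions of every order, with a separate sparsity index for each order. Under strong heredity the rate is $\sigma^2\Psi/n$, where $\Psi$ is an explicit sum built from the Kruskal--Katona function, and the constants do not depend on the highest order. (ii) The sparse Riesz condition is replaced by a one-sided bound $b$ on unions of two hereditary models. The lower bound loses only a factor $\log(e/b)$, instead of a power of the condition number, and its dependence on $b$ is optimal for each fixed highest order. (iii) For randomly drawn designs the rate is $\sigma^2\min(1,\Psi/n)$, including at sample sizes where no design can satisfy the sparse Riesz condition. We also treat polynomial models, and give one estimator that adapts to the heredity condition and to all the sparsity indices.
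\end{abstract}

\noindent\textbf{MSC subject classifications:} Primary 62C20; secondary 62J05, 05D05.

\noindent\textbf{Keywords:} minimax rate of convergence, higher-order interaction, heredity condition, Kruskal--Katona theorem, local entropy, adaptive estimation.

\section{Introduction}

When covariates outnumber observations, a regression function can be estimated only under structural assumptions, and sparsity is the most common of them. For main effects the minimax theory is well developed. With $r$ active variables among $p$, the prediction risk on a well-conditioned design is of order $\sigma^2r\log(ep/r)/n$ (Raskutti et al.\ 2011, Rigollet and Tsybakov 2011). On the least favorable design it levels off at $\sigma^2$ once $r\log(ep/r)$ exceeds $n$ (Verzelen 2012).

In factorial experiments and in genetics, the effect of one variable often depends on the levels of several others. Products of covariates then enter the model, usually subject to a hierarchical rule (Nelder 1977, Peixoto 1987, Chipman 1996). Strong heredity admits a product only together with all its lower-order factors, while weak heredity asks for less. Many selection methods build in such rules; see, for example, Bien et al.\ (2013) and Hao and Zhang (2014).

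Less is known about the best possible risk. Abramovich and Grinshtein (2013) bounded it under general structural constraints in terms of the number of admissible models, with a possible logarithmic gap. She et al.\ (2018) gave lower bounds for two-way hierarchical models and matched them up to logarithmic factors. The closest work is that of Ye and Yang (2018). For at most $r_1$ main effects and $r_2\le\binom{r_1}2$ two-way interactions under strong heredity, their Theorem 3.1 gives the minimax rate
\begin{equation}\label{eq:yy}
\frac{\sigma^2}{n}\Big\{r_1\Big(1+\log\frac p{r_1}\Big)+r_2\Big(1+\log\frac{\binom{r_1}2}{r_2}\Big)\Big\}.
\end{equation}
They assume the sparse Riesz condition (SRC) of Zhang and Huang (2008), which bounds the singular values of all sparse submatrices from both sides. The SRC ignores heredity. It therefore forces the sample to be as large as it would need to be without heredity, and it excludes the range of $n$ in which heredity decides whether consistent estimation is possible.

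In this paper we remove the restriction to two-way interactions as well as the SRC. The highest order $d$ may be as large as $p$, and the constants in our main theorem are absolute. The theorem uses only a lower bound on singular values, on unions of two hereditary models, and depends on this bound logarithmically. We show that the logarithm cannot be avoided. For random designs we obtain the rate with no relation imposed between the sample size and the sparsity. The results on the design improve on Ye and Yang's theorem already for $d=2$.

The main difficulty is combinatorial. For $d=2$ one can prove a lower bound for each order separately and keep the larger. For growing $d$ this loses an unbounded factor, so many orders must be made uncertain at once. But they compete: a scattered family of terms of one order supports few terms of the next. Lemma \ref{lem:free} shows that a fixed fraction of the total complexity can nevertheless be realized simultaneously. Hereditary models of a given total size have been counted in approximation theory, where they are called lower sets (Cohen et al.\ 2017, Dai et al.\ 2022). We need instead a separated family that respects a budget at each order.

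Section 2 sets up the problem. Section 3 contains the results under strong heredity, and Section 4 those under weak and no heredity. Section 5 works out examples and consequences. Polynomial models are treated in Section 6 and adaptation in Section 7. Proofs are given in the Appendix.

\section{Preliminaries}

\paragraph{Model Setup} Let $\X=(\mathbf x_1,\dots,\mathbf x_p)$ be a fixed $n\times p$ matrix and let $1\le d\le p$. A \emph{term of order $k$} is a set $A\subseteq\{1,\dots,p\}$ with $|A|=k$, where $1\le k\le d$. Its column $\z_A$ is the point-wise product of the $\mathbf x_j$, $j\in A$. Let $\Z$ be the matrix of all these columns and $R_\Z$ its rank. We observe
\[
\Y=\mu+\epsilon,\qquad \mu=\Z\beta,\qquad \epsilon\sim N(0,\sigma^2I_n),
\]
with $\sigma$ known.

\paragraph{Loss Function} An estimator $\hat\mu$ is judged by $\mathsf L(\hat\mu,\mu)=\|\hat\mu-\mu\|^2/n$, where $\|\cdot\|$ is the Euclidean norm.

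\paragraph{Heredity Conditions} A \emph{model} $I$ is a set of terms, and $I_k$ denotes its terms of order $k$. The \emph{parents} of a term of order $k\ge2$ are its subsets of size $k-1$. A model has \emph{strong heredity} if it contains all parents of each of its terms. It has \emph{weak heredity} if each of its terms contains a variable $j$ with $\{j\}\in I$. Under \emph{no heredity} every model is allowed. For $d=2$ these are the conditions of Ye and Yang (2018).

Let $\cS$ be one of the three conditions, and let $r=(r_1,\dots,r_d)$ be nonnegative integers with $r_1\ge1$. We write $\cI=\cI_\cS(r)$ for the set of models that satisfy $\cS$ and have $|I_k|\le r_k$ for every $k$.

\paragraph{Minimax Risk} We study
\[
\cM=\inf_{\hat\mu}\sup_{\mu\in\mathcal W}E\,\mathsf L(\hat\mu,\mu),\qquad
\mathcal W=\mathcal W_\cS(r)=\{\Z\beta:\operatorname{supp}\beta\in\cI\}.
\]
Put $\xi^a_t=t(1+\log(a/t))$ for $1\le t\le a$, and $\xi_0^a=0$. This quantity is nondecreasing in both arguments, and $t\le\xi_t^a\le a$. The letters $c$ and $C$ denote positive absolute constants that may change from line to line. We write $x\asymp y$ if $cy\le x\le Cy$.

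\section{Minimax Rate of Convergence under Strong Heredity}

\subsection{Assumption}

The design enters our lower bound through one number.

\paragraph{Hereditary Singular Value} Let $b=b(\X)$ be the largest number in $[0,1]$ such that
\begin{equation}\label{eq:b}
\|\Z\beta\|^2\ge b^2\sum_A\|\z_A\|^2\beta_A^2
\quad\text{whenever }\operatorname{supp}\beta\subseteq I\cup I'\text{ for some }I,I'\in\cI.
\end{equation}
We set $b=0$ if some model in $\cI$ contains a zero column.

For $d=2$, the SRC requires $b_1\|\beta\|\le\|\Z\beta\|/\sqrt n\le b_2\|\beta\|$ for every $\beta$, hereditary or not, with at most $2r_1$ main effects and $2r_2$ interactions. It implies $b\ge b_1/b_2$. In contrast, \eqref{eq:b} places no upper bound on sparse eigenvalues and does not depend on the units of the covariates.

\subsection{Minimax Rate}

For $k\ge2$, every positive integer $t$ has a unique expansion
\[
t=\binom{a_{k-1}}{k-1}+\dots+\binom{a_j}{j},\qquad a_{k-1}>\dots>a_j\ge j\ge1.
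\]
Put $U_k(t)=\binom{a_{k-1}}{k}+\dots+\binom{a_j}{j+1}$ and $U_k(0)=0$. By the theorem of Kruskal (1963) and Katona (1968), $U_k(t)$ is the largest number of terms of order $k$ whose parents all lie in a family of $t$ terms. For example, $U_2(t)=\binom t2$. Define recursively
\begin{equation}\label{eq:K}
K_1=p,\qquad s_k=r_k\wedge K_k,\qquad K_{k+1}=U_{k+1}(s_k),
\end{equation}
and let
\begin{equation}\label{eq:Psi}
s=\sum_{k=1}^ds_k,\qquad \Psi=\Psi_\cS(r)=\sum_{k=1}^d\xi_{s_k}^{K_k}.
\end{equation}
Let $\hat\mu_{\rm LS}$ be the least squares fit of a model in $\cI$ with the smallest residual sum of squares.

\begin{thm}\label{thm:main}
Under strong heredity, for all $n,p,d,r$ and every design,
\begin{equation}\label{eq:upper}
\cM\asymp\sup_{\mu\in\mathcal W}E\,\mathsf L(\hat\mu_{\rm LS},\mu)\le\frac{C\sigma^2}{n}(\Psi\wedge R_\Z).
\end{equation}
If $b>0$, then
\begin{equation}\label{eq:lower}
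\cM\ge\frac{c\sigma^2}{n}\Big(s+\frac{\Psi}{\log(e/b)}\Big).
\end{equation}
\end{thm}

Thus the minimax rate is $\sigma^2\Psi/n$, uniformly in $d$, whenever $b$ is bounded away from zero.

\begin{rem}
For $d=2$, $\sigma^2\Psi/n$ is exactly \eqref{eq:yy}, so the theorem contains Theorem 3.1 of Ye and Yang (2018). Fano's inequality applied to their packing gives a constant of order $(b_1/b_2)^2$. The constant in \eqref{eq:lower} is at least of order $1/\log(eb_2/b_1)$.
\end{rem}

\begin{rem}
The first relation in \eqref{eq:upper} says that least squares is rate optimal on every design. It follows from classical entropy arguments because $\mathcal W$ is a cone. The main new content of the theorem is \eqref{eq:lower}.
\end{rem}

The full $2^p$ factorial design with levels $\pm1$ has $b=1$ and attains the upper bound. The lower bound is attained as well.

\begin{thm}\label{thm:sharp}
Under strong heredity, for all $p,d,r$ and every $\tau\in(0,1]$, there are a sample size $n$ and a design with $b\ge\tau$ such that
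\[
\cM\le\frac{C_d\,\sigma^2}{n}\Big(s+\frac{\Psi}{\log(e/\tau)}\Big),
\]
where $C_d$ depends only on $d$.
\end{thm}

Repeating all the rows of this design changes neither $b$ nor $n\cM$, so $n$ may be taken arbitrarily large.

For a sampled design, \eqref{eq:b} is needed only in the population. Let the rows of $\X$ be independent with law $P$, and write $x^A=\prod_{j\in A}x_j$. Suppose that for every term $A$,
\[
0<E(x^A)^2<\infty,\qquad E(x^A)^4\le\kappa\,\{E(x^A)^2\}^2 .
\]
Define $b_P$ as in \eqref{eq:b}, with the functions $x^A$ and the norm of $L^2(P)$ in place of the columns and the Euclidean norm. The risk $\cM$ is still computed conditionally on $\X$.

\begin{thm}\label{thm:random}
Under strong heredity, suppose that $b_P>0$ and put $\eta=b_P^4/(3000\kappa)$. For all $n,p,d,r$, with probability at least $1-2/n-e^{-\eta n/16}$,
\[
\frac{c\sigma^2}{\log(1/\eta)}\Big(\eta\wedge\frac\Psi n\Big)\le\cM\le C\sigma^2\Big(1\wedge\frac\Psi n\Big).
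\]
\end{thm}

The uniform law on $\{-1,1\}^p$ has $b_P=\kappa=1$ for every $d$. This determines the risk of the least favorable design.

\begin{cor}\label{cor:worst}
Under strong heredity, for all $n,p,d,r$,
\[
\sup_{\X}\cM\asymp\sigma^2\Big(1\wedge\frac\Psi n\Big).
\]
This order is attained by all but a fraction $C/n$ of the matrices in $\{-1,1\}^{n\times p}$.
\end{cor}

\section{Minimax Rate of Convergence under Weak Heredity and No Heredity}

Only the numbers of eligible terms change. Keep $K_1=p$, $s_k=r_k\wedge K_k$ and \eqref{eq:Psi}, and for $k\ge2$ set
\begin{equation}\label{eq:Kweak}
K_k=\binom pk-\binom{p-s_1}{k}\ \text{ under weak heredity},\qquad K_k=\binom pk\ \text{ under no heredity}.
\end{equation}
The numbers $b$ and $b_P$ now refer to the corresponding family $\cI$.

\begin{thm}\label{thm:weak}
With \eqref{eq:Kweak} in place of \eqref{eq:K}, Theorems \ref{thm:main}--\ref{thm:random} and Corollary \ref{cor:worst} hold under weak heredity and under no heredity.
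\end{thm}

\begin{rem}
For $d=2$ this strengthens Theorems 4.1 and 4.2 of Ye and Yang (2018). For $d\ge3$ another version of weak heredity requires one parent of each term, rather than one main effect. We do not treat that version.
\end{rem}

\section{Comparisons and Insights}

\subsection{Detailed Rates of Convergence}

The three scenarios below assume strong heredity.

\paragraph{Scenario 1: three-way interactions} We have $U_3(t)\asymp t^{3/2}$ for $t\ge3$. If $d=3$ and $1\le r_k\le K_k$ for each $k$, then
\[
\Psi\asymp r_1\log\frac{ep}{r_1}+r_2\log\frac{er_1^2}{r_2}+r_3\log\frac{er_2^{3/2}}{r_3}.
\]
The cost of locating three-way terms is set by the number of two-way terms, and not by $\binom{r_1}3$.

\paragraph{Scenario 2: equal sparsity at many orders} Let $r_1=\dots=r_d=p$ and $d=\lfloor\sqrt{\log p}\rfloor$, with $p$ large. For $2\le k\le d$ choose $m$ with $\binom m{k-1}\le p<\binom{m+1}{k-1}$. Then $m/k\asymp p^{1/(k-1)}$, which is large, so $K_k\asymp\binom mk\asymp p^{1+1/(k-1)}$ and $s_k=p$. Order $k$ contributes about $(p\log p)/k$, and
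\[
\Psi\asymp p\log p\,\log\log p,\qquad\text{whereas}\qquad s+\max_k\xi^{K_k}_{s_k}\asymp p\log p.
\]

\paragraph{Scenario 3: a budget on the total size} Here the orders of the terms are left free.

\begin{cor}\label{cor:total}
Let $d=p$ and $1\le q<2^p$. Over all $\beta$ whose support has strong heredity and at most $q$ terms, the minimax risk of the least favorable design is, up to absolute constants,
\[
\sigma^2\Big\{1\wedge\frac qn\log\frac{ep}{\log_2(q+1)}\Big\}.
\]
\end{cor}

The cost per term is thus at most of order $\log(ep)$, although there are $2^p-1$ candidate terms.

\subsection{Implications}

\begin{enumerate}
\item For $d=2$, Ye and Yang (2018) describe the rate as the larger of the costs of the two orders. Scenario 2 shows that in general the costs add up, and their maximum can be of smaller order than the rate.

\item Let $d=2$. Under the SRC, $b\ge b_1/b_2$ also for the family without heredity. Since $\cM\le\sigma^2$, Theorem \ref{thm:weak} shows that the SRC forces
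\[
n\ge c\,\xi_{r_2}^{\binom p2}\big/\log(eb_2/b_1).
\]
Take $r_1=\lceil\log p\rceil$ and $r_2=\binom{r_1}2$. The SRC with fixed constants then needs $n$ of order at least $\log^3p$. By Corollary \ref{cor:worst}, the rate under strong heredity on a typical two-level design is $\sigma^2(1\wedge n^{-1}\log^2p)$. In the range $\log^2p\ll n\ll\log^3p$, the minimax risk on such a design tends to zero under strong heredity, and stays of order $\sigma^2$ under weak or no heredity.

\item Theorem \ref{thm:random} allows strongly correlated covariates. Let $d=2$ and $P=N(0,\Sigma)$, where $\Sigma$ has unit diagonal and smallest eigenvalue $\rho>0$. For a vector $a$ and a symmetric matrix $H$,
\[
E(a^Tx+x^THx)^2\ge a^T\Sigma a+2\operatorname{tr}(H\Sigma H\Sigma)\ge\rho^2(\|a\|^2+2\|H\|_F^2).
\]
Also $1\le E(x^A)^2\le3$ and $E(x^A)^4\le105$. Hence $b_P\ge\rho/\sqrt3$ and we may take $\kappa=105$. This covers a fixed positive equicorrelation, for which the largest sparse eigenvalue grows linearly in $r_1$.

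\item It also allows heavy tails. Independent centered covariates with kurtosis at most $\kappa_0$ have $b_P=1$, and we may take $\kappa=\kappa_0^d$.
\end{enumerate}

\section{Extension to Polynomial Models}

Now let a term of order $k$ be any monomial of degree $k$, with repeated variables allowed, and let $d\ge1$ be arbitrary. The parents of a term are its divisors of degree $k-1$. Strong heredity then describes the well-formulated models of Peixoto (1987). With the expansion of $t$ from Section 3.2, replace $U_k$ by the function of Macaulay (1927),
\[
U_k(t)=\binom{a_{k-1}+1}{k}+\dots+\binom{a_j+1}{j+1}.
\]

\begin{thm}\label{thm:poly}
With this change, Theorems \ref{thm:main} and \ref{thm:random} hold for polynomial models under strong heredity.
\end{thm}

The proof does not use the fact that the columns are products of powers. Each monomial may therefore be coded by the corresponding product of orthogonal polynomials. With that coding, a full factorial design with $d+1$ levels has $b=1$.

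\section{Adaptation to Heredity Conditions and Sparsity Indices}

We return to the setting of Section 2. Following Yang (1999) and Ye and Yang (2018), we penalize each model by its complexity. The candidates are the full model and all pairs $(\cS,I)$ such that $I$ satisfies $\cS$. The full model has penalty $2\sigma^2R_\Z$, and
\[
\operatorname{pen}(\cS,I)=24\sigma^2\,\Psi_\cS(|I_1|,\dots,|I_d|),
\]
where formula \eqref{eq:Psi} is used also when $I_1$ is empty. Let $\tilde\mu$ be the least squares fit of a candidate that minimizes the residual sum of squares plus the penalty.

\begin{thm}\label{thm:adapt}
For every design, each of the three conditions $\cS$ and every $r$,
\[
\sup_{\mu\in\mathcal W_\cS(r)}E\,\mathsf L(\tilde\mu,\mu)\le\frac{C\sigma^2}n\{\Psi_\cS(r)\wedge R_\Z\}.
\]
\end{thm}

\begin{rem}
One may take $d=p$, so the highest active order need not be known. Both $\hat\mu_{\rm LS}$ and $\tilde\mu$ use exhaustive search, and we make no claim about efficient computation.
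\end{rem}

\appendix

\section{Proof of the Upper Bound in Theorem \ref{thm:main}}

Appendices A--D treat the three heredity conditions together, so they also prove Theorem \ref{thm:weak}.

\subsection{Counting Models}

List the terms of each order colexicographically, so that for every $m$ those in the first $m$ variables come first. The Kruskal--Katona theorem states that the parents of an initial segment form an initial segment, and that no family of the same size has fewer parents. We use it in the following form.
\begin{itemize}
\item[(K1)] Given at most $t$ terms of order $k-1$, at most $U_k(t)$ terms of order $k$ have all their parents among them. The function $U_k$ is nondecreasing.
\item[(K2)] The first $U_k(t)$ terms of order $k$ have all their parents among the first $t$ terms of order $k-1$.
\end{itemize}

Build a model in $\cI$ one order at a time. By induction, using (K1) or \eqref{eq:Kweak}, at most $K_k$ terms are eligible at order $k$ and at most $s_k$ are chosen. Since $\sum_{i\le t}\binom ai\le\exp(\xi_t^a)$,
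\begin{equation}\label{eq:count}
|\cI|\le e^\Psi,\qquad |I|\le s\le\Psi\quad\text{for all }I\in\cI.
\end{equation}
There is a model $I^*\in\cI$ with exactly $s$ terms. Under strong heredity, take the first $s_k$ terms of each order and use (K2). Otherwise take the first $s_1$ main effects and any $s_k$ eligible terms of each higher order.

\subsection{Metric Entropy}

Let $T=\bigcup_{I\in\cI}\operatorname{span}\{\z_A:A\in I\}$. This is a closed cone, and $\hat\mu_{\rm LS}$ is a point of $T$ nearest to $\Y$. The set $\mathcal W$ is dense in $T$. By Fatou's lemma the risk of any estimator is lower semicontinuous in $\mu$, so its suprema over $\mathcal W$ and $T$ agree. The case $T=\{0\}$ is trivial, and we exclude it. Write $B(\mu,t)$ for the closed Euclidean ball.

\begin{defn}
Let $e^D$ be the largest size of a subset of $T\cap B(\mu,t)$ with mutual distances greater than $t/2$, over all $\mu\in T$ and $t>0$.
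\end{defn}

Since $T$ contains a line, $D\ge\log3>1$. In a subspace of dimension $v$, a volume comparison shows that the corresponding size lies between $2^v$ and $5^v$. Together with \eqref{eq:count}, this gives
\begin{equation}\label{eq:Dbounds}
(\log2)\operatorname{rank}(\z_A:A\in I^*)\le D\le(\Psi+s\log5)\wedge(R_\Z\log5).
\end{equation}
A maximal separated set is a cover. By iteration, $T\cap B(\mu,t)$ is covered by $e^{jD}$ balls of radius $2^{-j}t$ centered in $T$. In particular, if $T\cap B(0,R)$ contains $M$ points with mutual distances greater than $\delta$, where $\delta\le R$, then
\begin{equation}\label{eq:scales}
\log M\le D\lceil\log_2(2R/\delta)\rceil.
\end{equation}

The next lemma specializes standard local entropy arguments to cones; see Yang and Barron (1999), van de Geer (2000) and, for minimax rates on star-shaped sets, Prasadan and Neykov (2024).

\begin{lem}\label{lem:cone}
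$c\sigma^2D\le n\cM\le\sup_{\mu\in T}E\|\hat\mu_{\rm LS}-\mu\|^2\le C\sigma^2D$.
\end{lem}

\begin{proof}
Take $e^D$ points as in the definition. Since $T$ is a cone, we may rescale them so that $t^2=\sigma^2D/2$. The Kullback--Leibler divergence of each of the corresponding laws from $N(\mu,\sigma^2I_n)$ is at most $D/4$. By Fano's inequality, any test between them has average error probability at least $3/4-\log2/\log3>1/10$. Hence $n\cM\ge(t/4)^2/10=\sigma^2D/320$.

For the upper bound fix $\mu\in T$ and put $G(t)=\sup\{\langle\epsilon,\nu-\mu\rangle/\sigma:\nu\in T\cap B(\mu,t)\}$. The covering bound and Dudley's entropy integral give $EG(t)\le C_0t\sqrt D$, with $C_0$ absolute. The definition of least squares gives $\|\hat\mu_{\rm LS}-\mu\|^2\le2\langle\epsilon,\hat\mu_{\rm LS}-\mu\rangle$. So the event $t/2<\|\hat\mu_{\rm LS}-\mu\|\le t$ implies $G(t)\ge t^2/(8\sigma)$. If $t\ge t_0:=16C_0\sigma\sqrt D$, then $EG(t)\le t^2/(16\sigma)$. As $G(t)$ is a $t$-Lipschitz function of $\epsilon/\sigma$, the event then has probability at most $\exp\{-t^2/(512\sigma^2)\}$. Summing over $t=2^jt_0$ bounds the risk by $t_0^2+C\sigma^2$.
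\end{proof}

Lemma \ref{lem:cone} and \eqref{eq:Dbounds} prove \eqref{eq:upper}. \qed

\section{Proof of the Lower Bound in Theorem \ref{thm:main}}

\subsection{Free Systems}

\begin{defn}
A \emph{free system} is a collection of pairs $(E_i,t_i)$, where the $E_i$ are disjoint sets of terms and $1\le t_i\le|E_i|$, with the following property. Whenever $t_i$ terms are chosen from each $E_i$, some model in $\cI$ contains all the chosen terms. The \emph{value} of the system is $\sum_i\xi^{|E_i|}_{t_i}$.
\end{defn}

\begin{lem}\label{lem:free}
There is a free system with value at least $\Psi/144$.
\end{lem}

The proof is given in Appendix \ref{app:free}. We first turn the lemma into a packing statement that survives the removal of half of the points.

\begin{lem}\label{lem:prior}
There is a random unit vector $\theta=(\theta_A)$, taking finitely many values, with these properties.
\begin{enumerate}
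\item[(a)] Its support is always contained in a model in $\cI$.
\item[(b)] Given $(|\theta_A|)$, the signs of its nonzero entries are independent and symmetric.
\item[(c)] Every set of values with probability at least $1/2$ contains at least $\frac12e^{\Psi/2000}$ points with mutual distances greater than $1/2$.
\end{enumerate}
\end{lem}

\begin{proof}
Take the system of Lemma \ref{lem:free}. Inside each $E_i$ choose $t_i$ disjoint blocks of size $\lfloor|E_i|/t_i\rfloor$. For a block $Q$ let $v_Q=\log(2|Q|)$, and let $W=\sum_Qv_Q$. Since $1+\log y\le3\log(2\lfloor y\rfloor)$ for $y\ge1$, we have $W\ge\Psi/432$. Independently in each block, choose one term and one sign uniformly, and give that coordinate the magnitude $\sqrt{v_Q/W}$. Set all other coordinates to zero. Then $\|\theta\|=1$, and (a) and (b) hold.

Fix a value $\theta'$. Let $\chi_Q$ indicate that $\theta$ and $\theta'$ agree on $Q$, an event of probability $e^{-v_Q}$. Either $v_Q=\log2$ or $v_Q\ge\log4$, so
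\[
E\exp(v_Q\chi_Q)=2-e^{-v_Q}\le e^{0.6v_Q}.
\]
Also $\|\theta-\theta'\|^2\ge2\sum_Qv_Q(1-\chi_Q)/W$. By Markov's inequality,
\[
\Pr(\|\theta-\theta'\|\le1/2)\le\Pr\Big(\sum_Qv_Q\chi_Q\ge7W/8\Big)\le e^{-W/4}\le e^{-\Psi/2000}.
\]
The balls of radius $1/2$ around a maximal separated subset cover the given set. This proves (c).
\end{proof}

\subsection{Proof of \eqref{eq:lower}}

We use the random signs in place of an upper eigenvalue bound, as Bellec et al.\ (2018) do for the estimation of coefficients. Put $\nu_\theta=\sum_A\theta_A\z_A/\|\z_A\|$. By (a), $\nu_\theta\in T$, and by (b), $E\|\nu_\theta\|^2=1$. Hence $\|\nu_\theta\|\le2$ with probability at least $1/2$. By (c) and \eqref{eq:b}, $T\cap B(0,2)$ contains at least $\frac12e^{\Psi/2000}$ points with mutual distances greater than $b/2$. Now \eqref{eq:scales} and $D>1$ give
\[
\Psi/2000\le\log2+D\lceil\log_2(8/b)\rceil\le CD\log(e/b).
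\]
Since $b>0$, the columns of $I^*$ are linearly independent, so $D\ge s\log2$ by \eqref{eq:Dbounds}. Lemma \ref{lem:cone} completes the proof. \qed

\subsection{Proof of Lemma \ref{lem:free}}\label{app:free}

Under weak or no heredity, consider two free systems. The first consists of all main effects, with $t=s_1$. The second has, for each $k\ge2$ with $s_k\ge1$, the $K_k$ terms of order $k$ that are eligible when the first $s_1$ main effects are present, with $t_k=s_k$. Their values add up to $\Psi$, so one of them suffices.

Now assume strong heredity. Discarding the highest orders if necessary, we may assume that $s_k\ge1$ for all $k\le d$. Write $\xi_k=\xi^{K_k}_{s_k}$, and let $V$ be the largest value of a free system. The single pair $(I^*,s)$ is a free system. By (K2), so is the pair formed by the first $K_k$ terms of order $k$ and $t=s_k$. Therefore
\begin{equation}\label{eq:easy}
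s\le V,\qquad \xi_k\le V\quad\text{for every }k.
\end{equation}

To combine several orders we split each budget in two. One part is spent on all the terms in a smaller set of variables, and these support the next order. The other part is placed freely. The task is to control the effect of the smaller sets on later orders.

\medskip\noindent\emph{Step 1: reduction to the low orders.}
Let $N_k(x)=x(x-1)\cdots(x-k+1)/k!$, so that $N_k(m)$ is the number of terms of order $k$ in $m$ variables. For $x\ge2k$, the derivative of $\log N_k(x)$ with respect to $\log x$ lies in $[k/2,2k]$. Hence
\begin{equation}\label{eq:elastic}
(y/x)^{k/2}\le N_k(y)/N_k(x)\le(y/x)^{2k}\qquad(y\ge x\ge2k).
\end{equation}
Let $m_0=p$, and let $m_k$ be the largest integer with $N_k(m_k)\le s_k$. The model $I^*$ contains all terms of order $k$ in the first $m_k$ variables, and hence all their parents. So $m_0\ge m_1\ge\dots\ge m_d$.

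For $k\ge2$, the terms of $I^*_{k-1}$ involve only the first $m_{k-1}+1$ variables. By (K2), the same is true of the first $K_k$ terms of order $k$. Each of these has $k$ parents in $I^*_{k-1}$, and each member of $I^*_{k-1}$ is a parent of at most $m_{k-1}+1$ of them. Thus
\begin{equation}\label{eq:Kbounds}
K_k\le N_k(m_{k-1}+1),\qquad kK_k\le(m_{k-1}+k)s_{k-1}.
\end{equation}
The first inequality also holds for $k=1$.

Let $h$ be the largest $k\in\{0,\dots,d\}$ with $m_k\ge16k$. Then $m_k\ge16k$ for all $k\le h$. For $k\ge h+2$, \eqref{eq:Kbounds} gives $\xi_k\le K_k\le17s_{k-1}$. For $1\le k\le h$ put
\[
\ell_k=k\log(m_{k-1}/m_k).
\]
If $m\ge16k$, then $N_k(m+1)\le e^{1/8}N_k(m)$ by \eqref{eq:elastic}. So for $k\le h$,
\begin{equation}\label{eq:round}
N_k(m_k)\le s_k\le2N_k(m_k),\qquad K_k\le e^{1/8+2\ell_k}s_k,
\end{equation}
and $\xi_k\le2s_k+2s_k\ell_k$. We bound $\xi_{h+1}$, if it is present, by \eqref{eq:easy}. Altogether,
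\begin{equation}\label{eq:reduce}
\Psi\le V+19s+2\sum_{k=1}^hs_k\ell_k.
\end{equation}

\medskip\noindent\emph{Step 2: compatible orders can be used together.}
For $1\le k\le h$ let
\[
u_k=\lfloor m_ke^{-1/k}\rfloor,\qquad t_k=s_k-N_k(u_k),\qquad g_k=\sqrt{m_{k-1}m_k}=m_{k-1}e^{-\ell_k/(2k)}.
\]
Since $m_k(e^{-1/k}-e^{-2/k})\ge8/e>1$ and $16e^{-2}>2$, we have
\begin{equation}\label{eq:u}
2k\le m_ke^{-2/k}\le u_k\le m_ke^{-1/k}.
\end{equation}
By \eqref{eq:elastic}, $N_k(u_k)\le e^{-1/2}s_k$. Hence $s_k/3\le t_k\le s_k$.

Let $J_0=\{1\le k\le h:\ell_k\ge8\}$. Call $J\subseteq J_0$ \emph{compatible} if $g_k\le u_j$ for all $j<k$ in $J$. We claim that every compatible $J$ satisfies
\begin{equation}\label{eq:compatible}
\sum_{k\in J}s_k\ell_k\le12V.
\end{equation}
For $0\le k\le h$, let $y_k$ be the minimum of $m_k$ and all the $u_j$ with $j\in J$, $j\le k$. Let $\Delta$ consist, for each $1\le k\le h$, of all terms of order $k$ in the first $y_k$ variables. The $y_k$ are nonincreasing, so $\Delta$ has strong heredity. For $k\in J$, let $E_k$ be the set of all terms of order $k$ in the first $y_{k-1}$ variables. Compatibility gives $y_{k-1}\ge g_k$. By \eqref{eq:elastic} and \eqref{eq:round},
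\[
|E_k|\ge(g_k/m_k)^{k/2}N_k(m_k)\ge\tfrac12e^{\ell_k/4}s_k\ge t_k.
\]
Add to $\Delta$ any $t_k$ terms of $E_k$, for each $k\in J$. All their parents lie in $\Delta$, so strong heredity is preserved. The number of terms of order $k$ is at most $N_k(u_k)+t_k=s_k$ if $k\in J$, and at most $N_k(m_k)\le s_k$ otherwise. Thus $(E_k,t_k)_{k\in J}$ is a free system. Its value is at least
\[
\sum_{k\in J}\frac{s_k}3\Big(1-\log2+\frac{\ell_k}4\Big)\ge\frac1{12}\sum_{k\in J}s_k\ell_k,
\]
which proves \eqref{eq:compatible}.

\medskip\noindent\emph{Step 3: two compatible sets.}
Put
\[
J_1=\{k\in J_0:\ell_k\ge4k\},\qquad J_2=\{k\in J_0:\ 2k>h,\ \text{or }2k\le h\text{ and }m_{2k}\le u_k\}.
\]
If $j<k$ and $\ell_k/(2k)\ge2/j$, then $g_k\le m_je^{-2/j}\le u_j$ by \eqref{eq:u}. This applies to every pair in $J_1$. It also applies to pairs in $J_2$ with $k\le2j$, because $\ell_k\ge8$. For a pair in $J_2$ with $k>2j$, we have $2j\le k-1<h$, so $g_k\le m_{k-1}\le m_{2j}\le u_j$. Hence $J_1$ and $J_2$ are both compatible.

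\medskip\noindent\emph{Step 4: the remaining orders are dominated by the dimension.}
The orders $k\le h$ outside $J_0$ contribute at most $8s$ to $\sum s_k\ell_k$. Let $k\in J_0\setminus(J_1\cup J_2)$. Then $\ell_k<4k$, $2k\le h$, and $m:=m_{2k}>m_ke^{-2/k}$. By \eqref{eq:elastic} and \eqref{eq:round}, $s_k\le2e^4N_k(m)$. Since $m\ge32k$,
\begin{equation}\label{eq:growth}
N_{i+1}(m)/N_i(m)\ge(m-i)/(i+1)\ge15\qquad(k\le i<2k).
\end{equation}
Therefore $s_{2k}\ge N_{2k}(m)\ge15^kN_k(m)$, and
\[
s_k\ell_k\le8e^4k\,15^{-k}s_{2k}\le30s_{2k}.
\]
The map $k\mapsto2k$ is injective, so these orders contribute at most $30s$.

Steps 2--4 give $\sum_{k\le h}s_k\ell_k\le24V+38s$. By \eqref{eq:reduce} and \eqref{eq:easy}, $\Psi\le49V+95s\le144V$. \qed

\section{Proof of Theorem \ref{thm:sharp}}

We use the inequality of Carbery and Wright (2001). There is an absolute constant $C_1\ge1$ such that, for $x$ uniform on a convex body and every nonzero polynomial $f$ of degree at most $d$,
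\[
\Pr(|f(x)|\le t\|f\|_{L^2})\le C_1d\,t^{1/d}\qquad(t>0).
\]
Put $\tau_d=(44C_1d)^{-2d}$. If $\tau>\tau_d$, the full factorial design and \eqref{eq:upper} give the result. Otherwise let
\[
n=\big\lfloor16ds+8d\Psi/\log(1/\tau)\big\rfloor+1.
\]
The estimator $\Y$ shows that $\cM\le\sigma^2$, which for this $n$ is the required bound. It remains to find a design with $n$ rows and $b\ge\tau$.

Draw the entries of $\X$ independently and uniformly from $[-1,1]$. Then $\|\z_A\|\le\sqrt n$ for every $A$. So it suffices to show that, with positive probability, $\|\Z\beta\|>\tau\sqrt n$ for all unit vectors $\beta$ supported in a union of two models.

Fix such a union, of size $v\le2s$, and suppose that a unit vector $\beta$ on it has $\|\Z\beta\|\le\tau\sqrt n$. We discretize by random rounding, as in Livshyts (2021). Round each coordinate, independently and without bias, to a neighboring multiple of $\tau/\sqrt v$. The result $\gamma$ satisfies $\|\gamma-\beta\|\le\tau$, and the mean of $\|\Z(\gamma-\beta)\|^2$ over the rounding is at most $\tau^2n$. Hence some lattice point $\gamma$ has
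\[
1/2\le\|\gamma\|\le2,\qquad\|\Z\gamma\|\le2\tau\sqrt n.
\]
The lattice cubes centered at points of norm at most $2$ lie in a ball of radius $3$, whose volume is at most $(3\sqrt{2\pi e/v})^v$. So there are at most $(13/\tau)^v\le\tau^{-4s}$ such points.

Fix a lattice point with $1/2\le\|\gamma\|\le2$ and put $f=\sum_A\gamma_Ax^A$. The $x^A$ are orthogonal, so $\|f\|_{L^2}\ge3^{-d/2}/2$. Thus $\Pr(|f|\le3\tau)\le11C_1d\,\tau^{1/d}$. If $\|\Z\gamma\|\le2\tau\sqrt n$, then $|f|\le3\tau$ on at least half of the rows. Since $\tau\le\tau_d$, this has probability at most
\[
2^n(11C_1d\,\tau^{1/d})^{n/2}\le\tau^{n/(4d)}.
\]
By \eqref{eq:count} there are at most $e^{2\Psi}$ unions. The total failure probability is at most $e^{2\Psi}\tau^{n/(4d)-4s}$, which is less than one by the choice of $n$. \qed

\section{Proofs of Theorem \ref{thm:random} and Corollary \ref{cor:worst}}

The upper bound follows from \eqref{eq:upper}. For the lower bound we choose a packing with bounded fourth moments, and transfer it to the sample by a small-ball argument (see Mendelson 2015).

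Put $\phi_A=x^A/\|x^A\|_{L^2(P)}$ and $f_\theta=\sum_A\theta_A\phi_A$, with $\theta$ from Lemma \ref{lem:prior}. Averaging over the signs and then using Jensen's inequality,
\[
E_\theta\|f_\theta\|_{L^4}^4\le3E_\theta E_x\Big(\sum_A\theta_A^2\phi_A^2\Big)^2\le3E_\theta\sum_A\theta_A^2E_x\phi_A^4\le3\kappa.
\]
So $\|f_\theta\|_{L^4}^4\le6\kappa$ with probability at least $1/2$. Let
\[
w=\frac\Psi{2000}\wedge\frac{\eta n}{32},\qquad M=\lceil e^w/2\rceil\le e^w.
\]
By Lemma \ref{lem:prior}(c) there are nonrandom functions $f_1,\dots,f_M$ of this form, with $\|f_i\|_{L^4}^4\le6\kappa$ and mutual $L^2$ distances greater than $b_P/2$. Their vectors of values at the design points lie in $T$. Write $\|f\|_n^2$ for the average of $f^2$ over the rows.

A difference $g=f_i-f_j$ has $\|g\|^4_{L^4}\le96\kappa$. The Paley--Zygmund inequality gives
\[
P(|g|>b_P/4)\ge\frac9{16}\cdot\frac{(b_P/2)^4}{96\kappa}\ge\eta.
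\]
By the Chernoff bound, except with probability $e^{-\eta n/8}$, at least $\eta n/2$ rows have $|g|>b_P/4$. In that case $\|g\|_n>\delta:=b_P\sqrt\eta/6$. Also $P(\phi_{\{1\}}\ne0)\ge1/\kappa\ge\eta$, so $T\ne\{0\}$ except with probability $e^{-\eta n}$. These $\binom M2+1\le M^2$ events all hold, except with probability $M^2e^{-\eta n/8}\le e^{-\eta n/16}$.

Next, $\|f_i\|_n^2$ has mean at most $\sqrt{6\kappa}$ and variance at most $6\kappa/n$. By Chebyshev's inequality, $\|f_i\|_n>R:=(24\kappa)^{1/4}$ with probability at most $1/n$. By Markov's inequality, at least half of the $f_i$ have $\|f_i\|_n\le R$, except with probability $2/n$.

On all these events, apply \eqref{eq:scales} with radius $R\sqrt n$ and separation $\delta\sqrt n$. Since $R/\delta\le6\eta^{-3/4}$ and $D>1$,
\[
w\le\log4+\log(M/2)\le CD\log(1/\eta).
\]
Lemma \ref{lem:cone} proves the theorem.

For the corollary take $P$ uniform on $\{-1,1\}^p$, so that $\eta=1/3000$. The exceptional probability is at most $C/n$, which is less than one if $n>C$. If $n\le C$, every two-level design has $\cM\ge c\sigma^2$, by Lemma \ref{lem:cone} and $D>1$. \qed

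\section{Proof of Corollary \ref{cor:total}}

Put $\lambda=\log_2(q+1)\in[1,p]$, and let $\Psi^*$ be the maximum of $\Psi(r)$ over $\sum_kr_k\le q$. By Corollary \ref{cor:worst} and Theorem \ref{thm:adapt}, which is proved in Appendix G, it suffices to show that $\Psi^*\asymp q\log(ep/\lambda)$. Write $H(m,j)=\sum_{i=1}^j\binom mi$, and recall that $1+H(m,j)\le(em/j)^j$ for $m\ge j$.

\emph{Upper bound.} Let $j$ be the smallest integer with $H(p,j)\ge q$. Since $\xi_k\le K_k\le\binom pk$, the orders $k<j$ contribute less than $q$. Counting parents gives $K_k\le s_{k-1}p/k$, with $s_0=1$. So $\xi_k\le s_{k-1}+s_k\log(p/j)$ for $k\ge j$, and $\Psi^*\le3q+q\log(p/j)$. Finally, $\lambda\log2\le j\log(ep/j)\le2\sqrt{pj}$, so $p/j\le(3p/\lambda)^2$.

\emph{Lower bound.} For $q\le6$, one main effect gives $\Psi^*\ge\log(ep)$. For $7\le q<2p$, take $r_1=\lceil q/2\rceil$ and $r_2=\lfloor q/2\rfloor$. Then $s_2=r_2$ and $eK_2/r_2\ge r_1$, so $\Psi^*\ge r_2\log(ep)$. A model made of $q$ terms of the lowest possible orders has strong heredity, so always $\Psi^*\ge q$. We may therefore assume that $q\ge2p$ and that $p/\lambda$ exceeds a large absolute constant.

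Now let $j$ be the smallest integer with $H(p,j)>q/2$, so that $j\ge2$. Let $m$ be the largest integer with $H(m,j)\le q/2$. Since $H(j-1,j)=2^{j-1}-1\le H(p,j-1)\le q/2$, we have $j\le2\lambda$ and $j-1\le m<p$. Moreover
\[
\Big(\frac{e(m+1)}j\Big)^j\ge H(m+1,j)>\frac q2\ge\binom p{j-1}\ge\Big(\frac pj\Big)^{j/2}.
\]
Thus $e(m+1)/j\ge\sqrt{p/(2\lambda)}$, and in particular $m\ge4j$. It follows that $q/2<H(m+1,j)\le4\binom mj$. Take $r_k=\binom mk$ for $k\le j$, $r_{j+1}=\binom mj$, and all later indices zero. Their sum is at most $q$, and $K_{j+1}=\binom m{j+1}$. Hence
\[
\Psi^*\ge\binom mj\log\frac{e(m-j)}{j+1}\ge\frac q8\log\frac{e(m+1)}{4j}\ge\frac q{16}\log\frac p{32\lambda}\ge cq\log\frac{ep}\lambda.
\]
This completes the proof. \qed

\section{Proof of Theorem \ref{thm:poly}}

Macaulay's theorem gives (K1) and (K2) for monomials in colexicographic order, with the function $U_k$ of Section 6. In Appendix \ref{app:free} take $N_k(x)=x(x+1)\cdots(x+k-1)/k!$. Three inequalities there must be checked again.

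For \eqref{eq:elastic}, the logarithmic derivative is $\sum_{i<k}x/(x+i)$, which lies in $[k/2,k]$ for $x\ge2k$. For \eqref{eq:growth}, the ratio is $(m+i)/(i+1)$. For the second inequality in \eqref{eq:Kbounds}, count the pair consisting of a parent $x^\gamma$ and the monomial $x^\gamma x_j$ with weight $\gamma_j+1$. Each monomial of degree $k$ receives total weight $k$. With $m_{k-1}+1$ variables available, each parent gives out total weight at most $(k-1)+(m_{k-1}+1)$. This is the required inequality.

The rest of Appendices A and B, and the proof of Theorem \ref{thm:random} in Appendix D, apply without change. \qed

\section{Proof of Theorem \ref{thm:adapt}}

We use the following case of Theorem 2 of Birg\'e and Massart (2001). Let $(F_\iota)$ be a finite family of subspaces of $\mathbb R^n$, with weights $w_\iota\ge0$, and put $\Gamma=\sum_\iota e^{-w_\iota}$. If $\operatorname{pen}(\iota)\ge2\sigma^2(\sqrt{\dim F_\iota}+\sqrt{2w_\iota})^2$ for all $\iota$, then the penalized least squares estimator satisfies
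\begin{equation}\label{eq:BM}
E\|\tilde\mu-\mu\|^2\le C\Big[\min_\iota\{\operatorname{dist}^2(\mu,F_\iota)+\operatorname{pen}(\iota)\}+(1+\Gamma)\sigma^2\Big].
\end{equation}

Give the full model weight zero. Give $(\cS,I)$ the weight $3\Psi_\cS(f)$, where $f=(|I_1|,\dots,|I_d|)$ is the profile of $I$. When the sparsity indices are the profile of a model satisfying $\cS$, we have $s_k=f_k$, and so $|I|\le\Psi_\cS(f)$. The penalty condition holds because $2(1+\sqrt6)^2<24$.

By the count in \eqref{eq:count}, at most $\exp\Psi_\cS(f)$ models satisfying $\cS$ have profile $f$. To bound $\Gamma$, it is therefore enough to bound $\sum_f\exp\{-2\Psi_\cS(f)\}$ over the possible profiles.

Under strong heredity the nonzero entries of $f$ come first. So at most $2^{q-1}$ profiles have total $q\ge1$, and the sum is at most $1+\sum_{q\ge1}2^{q-1}e^{-2q}\le2$.

Under the other two conditions, $f_k\ge1$ implies $K_k\ge L_k:=\binom{p-1}{k-1}$, and hence $2\xi^{K_k}_{f_k}\ge f_k+\log L_k$. Since $\sum_kL_k^{-1}\le3$, the sum is at most
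\[
\prod_k\Big(1+L_k^{-1}\sum_{t\ge1}e^{-t}\Big)\le e^3.
\]
Thus $\Gamma\le C$.

Let $\mu=\Z\beta$, where $\operatorname{supp}\beta\in\cI_\cS(r)$ has profile $f$. The numbers $s_k$ and $K_k$ are nondecreasing in the sparsity indices, so $\Psi_\cS(f)\le\Psi_\cS(r)$. Evaluate \eqref{eq:BM} at this model and at the full model. Both have zero approximation error, which gives the bound $C\sigma^2\{1+\Psi_\cS(r)\wedge R_\Z\}$. The term $1$ is absorbed when $R_\Z\ge1$. When $R_\Z=0$, $\tilde\mu=\mu=0$. \qed

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Abramovich, F. and Grinshtein, V. (2013). Model selection in regression under structural constraints. \emph{Electron. J. Statist.} 7. arXiv:1206.3422.

Bellec, P. C., Lecu\'e, G. and Tsybakov, A. B. (2018). Slope meets Lasso: improved oracle bounds and optimality. \emph{Ann. Statist.} 46.

Bien, J., Taylor, J. and Tibshirani, R. (2013). A lasso for hierarchical interactions. \emph{Ann. Statist.} 41.

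Birg\'e, L. and Massart, P. (2001). Gaussian model selection. \emph{J. Eur. Math. Soc.} 3.

Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\mathbb R^n$. \emph{Math. Res. Lett.} 8.

Chipman, H. (1996). Bayesian variable selection with related predictors. \emph{Canad. J. Statist.} 24.

Cohen, A., Migliorati, G. and Nobile, F. (2017). Discrete least-squares approximations over optimized downward closed polynomial spaces in arbitrary dimension. \emph{Constr. Approx.} 45.

Dai, F., Prymak, A., Shadrin, A., Temlyakov, V. and Tikhonov, S. (2022). On the cardinality of lower sets and universal discretization. arXiv:2208.02113.

Hao, N. and Zhang, H. H. (2014). Interaction screening for ultrahigh-dimensional data. \emph{J. Amer. Statist. Assoc.} 109.

Katona, G. O. H. (1968). A theorem of finite sets. In \emph{Theory of Graphs}. Academic Press.

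Kruskal, J. B. (1963). The number of simplices in a complex. In \emph{Mathematical Optimization Techniques}. Univ. of California Press.

Livshyts, G. V. (2021). The smallest singular value of heavy-tailed not necessarily i.i.d. random matrices via random rounding. \emph{J. Anal. Math.} 145.

Macaulay, F. S. (1927). Some properties of enumeration in the theory of modular systems. \emph{Proc. London Math. Soc.} 26.

Mendelson, S. (2015). Learning without concentration. \emph{J. ACM} 62.

Nelder, J. A. (1977). A reformulation of linear models. \emph{J. Roy. Statist. Soc. Ser. A} 140.

Peixoto, J. L. (1987). Hierarchical variable selection in polynomial regression models. \emph{Amer. Statist.} 41.

Prasadan, A. and Neykov, M. (2024). Information theoretic limits of robust sub-Gaussian mean estimation under star-shaped constraints. arXiv:2412.03832.

Raskutti, G., Wainwright, M. J. and Yu, B. (2011). Minimax rates of estimation for high-dimensional linear regression over $\ell_q$-balls. \emph{IEEE Trans. Inform. Theory} 57.

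Rigollet, P. and Tsybakov, A. (2011). Exponential screening and optimal rates of sparse estimation. \emph{Ann. Statist.} 39.

She, Y., Wang, Z. and Jiang, H. (2018). Group regularized estimation under structural hierarchy. \emph{J. Amer. Statist. Assoc.} 113. arXiv:1411.4691.

van de Geer, S. (2000). \emph{Empirical Processes in M-Estimation}. Cambridge Univ. Press.

Verzelen, N. (2012). Minimax risks for sparse regressions: ultra-high dimensional phenomenons. \emph{Electron. J. Statist.} 6.

Yang, Y. (1999). Model selection for nonparametric regression. \emph{Statist. Sinica} 9.

Yang, Y. and Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. \emph{Ann. Statist.} 27.

Ye, C. and Yang, Y. (2018). High-dimensional adaptive minimax sparse estimation with interactions. arXiv:1804.02482.

Zhang, C.-H. and Huang, J. (2008). The sparsity and bias of the Lasso selection in high-dimensional linear regression. \emph{Ann. Statist.} 36.

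\endgroup
\end{document}
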